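# A short proof of the self-dual embedding theorem for semidefinite programming

Claude

*Autonomous unpublished manuscript*

## Abstract

De Klerk, Roos and Terlaky embedded a primal–dual pair of semidefinite programs in a self-dual problem with a known centered starting point. They showed that the limit points of its central path are maximally complementary, and that a maximally complementary solution gives an optimal pair with zero duality gap, gives a ray, or certifies that neither exists.

We give a short, self-contained proof of these results. It rests on one matrix inequality for strictly feasible skew-symmetric problems: every feasible solution is dominated, in the semidefinite order, by an explicit multiple of every point on the central path. Boundedness of the tail of the path and maximal complementarity are both special cases. No duality theorem is invoked, and no eigenvectors are followed along the path.

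*Keywords:* Semidefinite programming; Self-dual embedding; Central path; Maximal complementarity

## 1. Introduction

An interior point method needs an interior point to start from. In linear programming (LP) one can be supplied by passing to a larger self-dual problem [15, 8]. De Klerk, Roos and Terlaky [4] carried this device over to semidefinite programming (SDP), following the study of a homogeneous model by Potra and Sheng [13].

Their result has two parts. First, for a strictly feasible problem, every limit point of the central path is a maximally complementary solution [4, Theorem 2.1]. This applies to the embedding, which is always strictly feasible. Second, with no assumption on the original primal–dual pair, a maximally complementary solution of the embedding decides which of three mutually exclusive cases holds [4, Theorem 3.1]:

(I) the two problems have optimal solutions with zero duality gap;

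(II) at least one of them has a ray, that is, an improving recession direction;

(III) neither (I) nor (II) holds.

Most of the work lies in the first part. In [4] there is one argument for boundedness of the path, a second for the scalar variables, and a third for the ranks of the matrix variables. The shortest treatments known to us are those of Goldfarb and Scheinberg [5, Lemma 4.2] and de Klerk [3, Chapter 3]. As we recall them, they also prove boundedness separately, and they obtain the ranks from spectral decompositions of the central matrices along a subsequence.

We replace all these arguments by the inequality

$$Z'\preceq\Bigl(N+\frac{g(Z')}{\mu}\Bigr)Z(\mu).$$

Here $Z(\mu)$ is a central solution of a skew-symmetric problem of order $N$, and $Z'$ is any feasible solution, with objective value $g(Z')$. Taking $Z'$ central gives boundedness. Taking $Z'$ optimal gives $Z'\preceq NZ(\mu)$, which passes directly to the limit and gives maximal complementarity.

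The theorems are those of [4], and the ingredients of our proof are classical. The skew-symmetric format comes from LP [8]. The trace identity behind the inequality appears in [4] and, for LP, in [6]. Passing from a trace bound to a matrix bound is the idea behind the outer ellipsoid at an analytic center [14, 1]. Reading the embedding through the solution cone of the homogeneous model goes back to [15]; for general cones see [10, 12]. Uniform bounds on the two homogenizing scalars along a different path appear in [2, Theorem 4.7]. Our contribution is to run the whole proof through the single matrix inequality, an arrangement we have not seen elsewhere. The central path is known to converge [7], but we neither use nor prove this.

Section 2 proves the inequality and the first part of the result. Section 3 derives the second part by a scaling argument.

## 2. Domination and maximal complementarity in SDP

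Let $C,A_1,\dots,A_m$ be symmetric $n\times n$ matrices and let $b\in\mathbb R^m$. As in [4], the primal and dual problems are

$$\text{(P)}\qquad \min\ \mathrm{Tr}(CX)\quad\text{s.t.}\quad z_i=\mathrm{Tr}(A_iX)-b_i\ \ (i=1,\dots,m),\quad X\succeq0,\ z\ge0,$$

$$\text{(D)}\qquad \max\ b^{\mathrm T}y\quad\text{s.t.}\quad S=C-\sum_{i=1}^m y_iA_i,\quad S\succeq0,\ y\ge0 .$$

This pair and its embedding have a common form, so we can treat both at once. Let $\mathcal B$ be the space of symmetric block diagonal $N\times N$ matrices with prescribed block sizes. A vector is entered as a string of $1\times1$ blocks. Let $Q\in\mathcal B$, and let $M:\mathcal B\to\mathcal B$ be linear and *skew-symmetric*. This means $\mathrm{Tr}(UM(U))=0$ for all $U$, or equivalently $\mathrm{Tr}(U'M(U))=-\mathrm{Tr}(UM(U'))$ for all $U,U'$. Consider the following problem in $U\in\mathcal B$:

$$\text{(SP)}\qquad \min\ g(Z):=\mathrm{Tr}(QU)\quad\text{s.t.}\quad W=M(U)+Q,\quad Z:=\mathrm{diag}(U,W)\succeq0 .$$

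A feasible $Z$ is *strictly feasible* if $Z\succ0$.

The pair (P), (D) is the instance with $N=m+n$ and

$$U=\mathrm{diag}(y,X),\qquad W=\mathrm{diag}(z,S),\qquad Q=\mathrm{diag}(-b,C),$$

$$M(U)=\mathrm{diag}\Bigl(\mathrm{Tr}(A_1X),\dots,\mathrm{Tr}(A_mX),-\sum_i y_iA_i\Bigr).$$

In this instance $g$ is the duality gap $\mathrm{Tr}(CX)-b^{\mathrm T}y$. The optimal solutions of (SP) are the pairs of optimal solutions of (P) and (D), and strict feasibility is the Slater condition for both problems.

**Lemma 2.1.** *Any two feasible solutions $Z,Z'$ of (SP) satisfy*

$$\mathrm{Tr}(WU')+\mathrm{Tr}(UW')=g(Z)+g(Z').\tag{1}$$

*In particular, $g(Z)=\mathrm{Tr}(UW)\ge0$.*

**Proof.** Substitute $W=M(U)+Q$ and $W'=M(U')+Q$. The two terms containing $M$ cancel. For the last claim take $Z'=Z$. □

A feasible $Z$ is *central* with parameter $\mu>0$ if $UW=\mu I$. For (P), (D) this reads $XS=\mu I$ and $y_iz_i=\mu$ for all $i$. A central solution satisfies

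$$Z\succ0,\qquad g(Z)=N\mu,\qquad Z^{-1}=\mu^{-1}\mathrm{diag}(W,U).\tag{2}$$

The existence of central solutions is classical (see, e.g., [9]) and is taken as known in [4]. We include the barrier argument for completeness.

**Lemma 2.2.** *If (SP) is strictly feasible, then for each $\mu>0$ it has exactly one central solution $Z(\mu)$.*

**Proof.** The function $f(U)=g(Z)-\mu\log\det Z$ is strictly convex on the open convex set of those $U$ for which $Z\succ0$. Fix a feasible $Z^0\succeq\varepsilon I$ with $\varepsilon>0$. By (1), $g(Z)+g(Z^0)\ge\varepsilon\,\mathrm{Tr}\,Z$, so

$$f(U)+g(Z^0)\ge\sum_j(\varepsilon\lambda_j-\mu\log\lambda_j),$$

where the $\lambda_j$ are the eigenvalues of $Z$. Each summand is bounded below and tends to infinity as $\lambda_j\to0$ or $\lambda_j\to\infty$. Hence $f$ has compact sublevel sets, and so exactly one stationary point.

Put $G=W-\mu U^{-1}$ and $H=U-\mu W^{-1}=UGW^{-1}$. By skew-symmetry,

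$$\nabla f(U)=Q-\mu U^{-1}+\mu M(W^{-1})=G-M(H).$$

If $Z$ is central, then $G=H=0$ and the gradient vanishes. Conversely, if $G=M(H)$, then

$$0=\mathrm{Tr}(HG)=\mathrm{Tr}(UGW^{-1}G)=\|U^{1/2}GW^{-1/2}\|_F^2,$$

so $G=0$ and $Z$ is central. □

The curve $\mu\mapsto Z(\mu)$ is the *central path*.

**Definition 2.1.** An optimal solution $Z^*$ of (SP) is *maximally complementary* if no optimal solution has larger rank.

For optimal $Z^*$ this is equivalent to

$$\ker Z^*\subseteq\ker Z\quad\text{for every optimal }Z.\tag{3}$$

Indeed, (3) implies that the rank of $Z^*$ is maximal. Conversely, $(Z^*+Z)/2$ is optimal and has kernel $\ker Z^*\cap\ker Z$, so maximal rank forces (3). Since (3) can be read block by block, every block of $Z^*$ then has maximal rank, and every scalar variable that is positive in some optimal solution is positive in $Z^*$. Definition 2.1 therefore agrees with that of [4].

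**Theorem 2.1 (Maximal complementarity).** *Let (SP) be strictly feasible, and let $\mu_t>0$ tend to $0$. Then the sequence $Z(\mu_t)$ is bounded. Each of its limit points $\bar Z$ is optimal, has $g(\bar Z)=0$, and satisfies $Z^*\preceq N\bar Z$ for every optimal $Z^*$. In particular, $\bar Z$ is maximally complementary.*

The proof consists of two applications of the following lemma.

**Lemma 2.3 (Domination).** *If $Z$ is central with parameter $\mu$ and $Z'$ is feasible, then*

$$Z'\preceq\Bigl(N+\frac{g(Z')}{\mu}\Bigr)Z.\tag{4}$$

**Proof.** By (1) and (2), the positive semidefinite matrix $Z^{-1/2}Z'Z^{-1/2}$ has trace

$$\mathrm{Tr}(Z^{-1}Z')=\frac{\mathrm{Tr}(WU')+\mathrm{Tr}(UW')}{\mu}=N+\frac{g(Z')}{\mu}=:c .$$

Hence $Z^{-1/2}Z'Z^{-1/2}\preceq cI$, which is (4). □

**Proof of Theorem 2.1.** By (4),

$$0\preceq Z(\mu_t)\preceq N(1+\mu_t/\mu_1)\,Z(\mu_1),$$

so the sequence is bounded. A limit point $\bar Z$ is feasible and has $g(\bar Z)=\lim N\mu_t=0$. Since $g\ge0$, it is optimal, and every optimal $Z^*$ has $g(Z^*)=0$. Now (4) gives

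$$0\preceq Z^*\preceq NZ(\mu_t)\quad\text{for all }t.$$

Hence $0\preceq Z^*\preceq N\bar Z$, and so $\ker\bar Z\subseteq\ker Z^*$. □

It remains to make case (II) precise.

**Definition 2.2.** A *primal ray* is a matrix $X\succeq0$ with $\mathrm{Tr}(A_iX)\ge0$ for all $i$ and $\mathrm{Tr}(CX)<0$. A *dual ray* is a vector $y\ge0$ with $\sum_iy_iA_i\preceq0$ and $b^{\mathrm T}y>0$.

A primal ray $X$ shows that (D) is infeasible, since a feasible $y$ would give $\mathrm{Tr}(CX)\ge\sum_iy_i\mathrm{Tr}(A_iX)\ge0$. A dual ray $y$ shows that (P) is infeasible, since a feasible $X$ would give $b^{\mathrm T}y\le\sum_iy_i\mathrm{Tr}(A_iX)\le0$.

## 3. Self-dual embedding

In this section nothing is assumed about (P) and (D). The embedding of [4] is

$$\text{(E)}\qquad
\begin{aligned}
\min\ &\beta\theta\\
\text{s.t.}\quad z_i&=\mathrm{Tr}(A_iX)-\tau b_i+\theta\bar b_i\qquad(i=1,\dots,m),\\
S&=-\textstyle\sum_iy_iA_i+\tau C-\theta\bar C,\\
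\rho&=b^{\mathrm T}y-\mathrm{Tr}(CX)+\theta\alpha,\\
v&=-\bar b^{\mathrm T}y+\mathrm{Tr}(\bar CX)-\tau\alpha+\beta,\\
U&:=\mathrm{diag}(y,X,\tau,\theta)\succeq0,\qquad W:=\mathrm{diag}(z,S,\rho,v)\succeq0,
\end{aligned}$$

with

$$\bar b_i=b_i+1-\mathrm{Tr}\,A_i,\qquad \bar C=C-I-\sum_iA_i,\qquad \alpha=1+\mathrm{Tr}\,C-\sum_ib_i,\qquad \beta=m+n+2 .$$

Take the inner products of the four equations with $y$, $X$, $\tau$ and $\theta$, respectively, and add. The bilinear terms cancel in pairs, leaving

$$\mathrm{Tr}(UW)=\beta\theta .\tag{5}$$

Thus (E) is an instance of (SP), with $N=m+n+2$ and $Q=\mathrm{diag}(0,0,0,\beta)$. For $U=I$ the first three equations give $z_i=1$, $S=I$ and $\rho=1$, and then (5) gives $v=1$. So $Z=I$ is central with parameter $1$, and Theorem 2.1 applies to (E).

**Theorem 3.1.** *Let $Z^*=\mathrm{diag}(y^*,X^*,\tau^*,\theta^*,z^*,S^*,\rho^*,v^*)$ be any maximally complementary solution of (E), for instance a limit point of its central path as $\mu\to0$. Then $\tau^*\rho^*=0$, and:*

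(i) *$\tau^*>0$ if and only if case (I) holds. In that case $(X^*,z^*)/\tau^*$ and $(y^*,S^*)/\tau^*$ form a maximally complementary optimal pair with zero duality gap.*

(ii) *$\rho^*>0$ if and only if case (II) holds. In that case $X^*$ is a primal ray or $y^*$ is a dual ray.*

(iii) *$\tau^*=\rho^*=0$ if and only if case (III) holds. In that case (P) or (D) violates the Slater condition.*

**Proof.** The point $U=0$ is feasible, so the optimal solutions of (E) are its feasible solutions with $\theta=0$. By (5) they satisfy $\tau\rho=0$. They also solve the homogeneous system

$$\begin{gathered}
y\ge0,\qquad X\succeq0,\qquad \tau\ge0,\qquad z_i=\mathrm{Tr}(A_iX)-\tau b_i\ge0\quad(i=1,\dots,m),\\
S=\tau C-\textstyle\sum_iy_iA_i\succeq0,\qquad \rho=b^{\mathrm T}y-\mathrm{Tr}(CX)\ge0 .
\end{gathered}\tag{6}$$

Conversely, a sufficiently small positive multiple of any solution of (6), taken with $\theta=0$, is optimal for (E). Indeed, the only remaining constraint is $v\ge0$, and $v$ is close to $\beta>0$. By (3), therefore, $\tau^*>0$ if and only if (6) has a solution with $\tau>0$, and $\rho^*>0$ if and only if (6) has a solution with $\rho>0$.

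(i) The solutions of (6) with $\tau=1$ are the feasible pairs for (P), (D) with nonpositive gap. By Lemma 2.1 these are the optimal pairs with zero gap. As (6) is homogeneous, this proves the equivalence and the optimality of the scaled pair. If one optimal pair has zero gap, then all do, so all solve (6) with $\tau=1$. Applying (3) to their small multiples shows that the scaled pair is maximally complementary.

(ii) If $\rho^*>0$, then $\tau^*=0$, and $b^{\mathrm T}y^*>0$ or $\mathrm{Tr}(CX^*)<0$. By (6), $y^*$ or $X^*$ is then a ray. Conversely, a primal ray (with $y=0$, $\tau=0$) or a dual ray (with $X=0$, $\tau=0$) solves (6) with $\rho>0$.

(iii) The equivalence follows from (i) and (ii). If both (P) and (D) satisfy the Slater condition, then Theorem 2.1, applied to that pair, gives case (I). □

**Remark 1.** Lemma 2.3 takes the place of Lemmas 2.2, 2.3 and 2.4 of [4]. The proof also dispenses with the strong duality theorem, the Lagrangean dual of the embedding, linear independence of the $A_i$, and the explicit computation of $v$ for rays. The values of $\bar b$, $\bar C$, $\alpha$ and $\beta$ served only to provide a strictly feasible point and to make $\beta$ positive. The proof therefore also covers the warm-start embeddings of [4, Remark 3].

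**Remark 2.** The factor $N$ in Theorem 2.1 cannot be lowered for any instance of (E) with the data above. On the central path $\beta\theta=N\mu$, so $\theta=\mu$ and $v=1$, whereas the optimal solution $U=0$ has $v=N$.

**Remark 3.** Exact centering is not needed (for related results see [6, 10, 11]). Fix $0<\gamma\le1$. Let $Z$ be strictly feasible, put $\mu=g(Z)/N$, and suppose that all eigenvalues of $UW$ are at least $\gamma\mu$. Then $\gamma\mu Z^{-1}\preceq\mathrm{diag}(W,U)$, so the proof of Lemma 2.3 gives (4) with its right-hand side divided by $\gamma$. The proof of Theorem 2.1 now applies, with $N/\gamma$ in place of $N$ in the matrix bounds, to any sequence of such points with $\mu\to0$. Every limit point of such a sequence for (E) thus decides between (I), (II) and (III).

## References

[1] S. Boyd, L. El Ghaoui, Method of centers for minimizing generalized eigenvalues, Linear Algebra Appl. 188/189 (1993) 63–111.

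[2] M. Cummins, M. Santamaria, B. O'Donoghue, Strongly monotone central path equations for quadratic cone programs, arXiv:2611.18403, 2026.

[3] E. de Klerk, Aspects of Semidefinite Programming: Interior Point Algorithms and Selected Applications, Kluwer, Dordrecht, 2002.

[4] E. de Klerk, C. Roos, T. Terlaky, Initialization in semidefinite programming via a self-dual skew-symmetric embedding, Oper. Res. Lett. 20 (1997) 213–221.

[5] D. Goldfarb, K. Scheinberg, Interior point trajectories in semidefinite programming, SIAM J. Optim. 8 (1998) 871–886.

[6] O. Güler, Y. Ye, Convergence behavior of interior-point algorithms, Math. Programming 60 (1993) 215–228.

[7] M. Halická, E. de Klerk, C. Roos, On the convergence of the central path in semidefinite optimization, SIAM J. Optim. 12 (2002) 1090–1099.

[8] B. Jansen, C. Roos, T. Terlaky, The theory of linear programming: skew symmetric self-dual problems and the central path, Optimization 29 (1994) 225–233.

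[9] M. Kojima, S. Shindoh, S. Hara, Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices, SIAM J. Optim. 7 (1997) 86–125.

[10] Z.-Q. Luo, J.F. Sturm, S. Zhang, Conic convex programming and self-dual embedding, Optim. Methods Softw. 14 (2000) 169–218.

[11] A. Mohammad-Nezhad, T. Terlaky, On the identification of the optimal partition for semidefinite optimization, ISE Tech. Report 17T-008, Lehigh University.

[12] F. Permenter, H.A. Friberg, E.D. Andersen, Solving conic optimization problems via self-dual embedding and facial reduction: a unified approach, SIAM J. Optim. 27 (2017) 1257–1282.

[13] F.A. Potra, R. Sheng, Homogeneous interior-point algorithms for semidefinite programming, Reports on Computational Mathematics 82, University of Iowa, 1995.

[14] G. Sonnevend, An "analytical centre" for polyhedrons and new classes of global algorithms for linear (smooth, convex) programming, in: Lecture Notes in Control and Information Sciences 84, Springer, Berlin, 1986, pp. 866–875.

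[15] Y. Ye, M.J. Todd, S. Mizuno, An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm, Math. Oper. Res. 19 (1994) 53–67.
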